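# Bregman operator splitting with unsafeguarded Barzilai-Borwein stepsizes: convergence for small penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** The Bregman operator splitting algorithm with variable stepsize (BOSVS) minimizes $\phi(Bu)+\frac12\|Au-f\|^2$ for convex $\phi$. Its convergence theorem relies on two safeguards: a line search, and a rule that makes the stepsizes eventually monotone. We prove that both can be deleted when $A$ has full column rank and the penalty $\rho$ is below an explicit threshold. In this regime the split Bregman Barzilai-Borwein scheme (SBB) converges. A rule that halves $\rho$ finitely many times makes it unnecessary to know the threshold. For arbitrary $A$ and $\rho$, the line search alone can be deleted, and both safeguards can be deleted once a suitably weighted proximal term is added. The main tool is a dimension-free bound, polynomial in the condition number, for the Barzilai-Borwein iteration with a forcing term. Examples show that SBB can diverge if $\rho$ is unrestricted, and that the threshold has the right dependence on the upper bound for the stepsize parameter.

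**Keywords** Bregman operator splitting · Barzilai-Borwein stepsize · Alternating direction method of multipliers · Total variation · Convergence analysis

## 1 Introduction

Many image reconstruction problems have the form

$$\min_{u\in\mathbb C^N}\ \Psi(u):=\phi(Bu)+H(u),\qquad H(u)=\tfrac12\|Au-f\|^2, \tag{1.1}$$

where $A$ models the measurement, $f$ is the data, $B$ is linear, and $\phi$ is convex. In total variation regularization [19], $B$ is a discrete gradient and $\phi$ is a sum of Euclidean norms.

In parallel magnetic resonance imaging, products with $A$ are expensive, while systems with matrix $\delta I+\rho B^*B$ are cheap to solve. This suggests introducing $w=Bu$, applying the alternating direction method of multipliers (ADMM), and replacing the Hessian $A^*A$ by $\delta_kI$:

$$\begin{cases}
u^{k+1}=\arg\min_u\big\{\langle\nabla H(u^k),u\rangle+\frac{\delta_k}2\|u-u^k\|^2+\frac\rho2\|Bu-w^k+\rho^{-1}b^k\|^2\big\},\\[2pt]
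w^{k+1}=\arg\min_w\big\{\phi(w)+\frac\rho2\|w-Bu^{k+1}-\rho^{-1}b^k\|^2+\frac\beta2\|w-w^k\|^2\big\},\\[2pt]
b^{k+1}=b^k+\rho(Bu^{k+1}-w^{k+1}).
\end{cases}\tag{1.2}$$

Convergence for a constant $\delta_k>\|A^*A\|$ is proved in [26]. The idea of using the Barzilai-Borwein (BB) formula [2] in such a splitting is due to [23]. As in [3], SBB denotes (1.2) with $\delta_k$ equal to

$$\delta_k^{BB}=\frac{\|A(u^k-u^{k-1})\|^2}{\|u^k-u^{k-1}\|^2}. \tag{1.3}$$

Chen, Hager, Yashtini, Ye and Zhang [3] observed numerically that SBB starts quickly but may fail to converge. Their algorithm BOSVS adds two safeguards. One is a line search. The other, which we call the *monotonicity safeguard*, raises a lower bound on $\delta_k$ when $\delta_k$ increases, so that $\delta_k$ is eventually nonincreasing. Their main result [3, Theorem 3.4] is that the iterates converge to a solution and a multiplier when $\phi$ is finite and (1.1) has a solution. The price is that, after finitely many iterations, $\delta_k$ can no longer follow the BB value up and down.

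Later work gave an ergodic $O(1/k)$ rate [9] and an extension to several blocks [10], with both safeguards retained. The variable metric theory in [4, 8] allows only summable increases of the metric. The adaptive methods in [11, 13, 16] have nonmonotone stepsizes, but they use different iterations and restrict how fast the stepsize may grow. We know of no earlier convergence theorem for SBB.

Let $\kappa$ be the condition number of $A^*A$ and let $\chi=\max_{u\ne0}\|Bu\|^2/\|Au\|^2$. Assuming that a solution and a multiplier exist, we prove the following.

- If $A$ has full column rank and $400\kappa^8\rho\chi<1$, then SBB converges for every closed convex $\phi$, every $\beta\ge0$ and every starting point. The same holds, with an adjusted threshold, for any bounded sequence $\delta_k\ge\delta_k^{BB}$.
- If $A$ has full column rank, then SBB converges from any initial $\rho$ when combined with a rule that halves $\rho$ finitely many times. The rule uses no problem constants.
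- If $A$ has full column rank and the $\delta_k$ are bounded and pass a descent test, then a larger threshold for $\rho$ suffices. This threshold is optimal up to a constant factor.
- For arbitrary $A$ and $\rho$, the monotonicity safeguard makes the line search redundant. Both safeguards can be dropped after adding a proximal term with a large enough weight and a slowly moving center.

The main theorem contains [3, Theorem 3.4] as a special case.

The proof treats the $u$-update as a BB iteration forced by the multiplier, and closes the loop by a small-gain argument in the sense of [24]. The unforced BB method on quadratics is analyzed in [1, 6, 14, 17, 22]. From that literature we take the idea of controlling high spectral components by lower ones. To our knowledge, the polynomial, dimension-free estimate with forcing in Lemma 3.2 is new.

### 1.1 Outline of the paper

Section 2 states the iteration and the stepsize conditions, and Sect. 3 proves convergence. Section 4 applies the result to the line searches of BOSVS and SpaRSA. Section 5 constructs two divergent examples, and Sect. 6 concludes.

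### 1.2 Notation

The symbol $\langle\cdot,\cdot\rangle$ is the real part of the Euclidean inner product, and $^*$ denotes the adjoint. The extreme eigenvalues of $A^*A$ are $\mu\le L$. When $\mu>0$, we have $\kappa=L/\mu$ and $\chi\le\|B\|^2/\mu$.

For a sequence $x^k$, set $\Delta x^k=x^{k+1}-x^k$ and $|x|_K=(\sum_{k=1}^K\|x^k\|^2)^{1/2}$. For a given positive definite $G$, set $\|x\|_\star=\|G^{-1/2}x\|$ and define $|x|_{\star,K}$ accordingly.

A *KKT point* is a triple with

$$\bar w=B\bar u,\qquad \bar b\in\partial\phi(\bar w),\qquad \nabla H(\bar u)+B^*\bar b=0.$$

Its first component solves (1.1). Throughout, $\phi$ is closed, proper and convex, and a KKT point is assumed to exist. For finite $\phi$, this only requires that (1.1) have a solution [18, Theorems 23.8 and 23.9].

## 2 Proposed algorithm

Figure 1 shows the iteration to be analyzed. For $\nu=0$ it is exactly (1.2). The option $\nu>0$ is intended for matrices $A$ with a null space. A slowly moving proximal center is used in [25], and the update of $z^k$ is an extragradient correction of the kind used in [7, 20]. It needs no additional product with $A$.

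> Given $\rho>0$, $\beta\ge0$, $\nu\ge0$, $\theta\in(0,1)$, and a starting guess $u^1,w^1,b^1,z^1$. For $k=1,2,\dots$:
>
> **Step 1.** Choose $\delta_k\ge0$ with $\delta_k+\nu>0$.
>
> **Step 2.** Compute $u^{k+1}$ as in (1.2), with $\frac\nu2\|u-z^k\|^2$ added to the objective.
>
> **Step 3.** Compute $w^{k+1}$ and $b^{k+1}$ as in (1.2).
>
> **Step 4.** If $\nu>0$, set $z^{k+1}=z^k-(\theta/\nu)d^k$, where $d^k$ is defined in (2.1).

**Fig. 1** The basic iteration

We write

$$p^k=Bu^{k+1}-w^k,\qquad c^k=b^k+\rho p^k,\qquad d^k=\nabla H(u^{k+1})+B^*c^k. \tag{2.1}$$

The value $\delta_1^{BB}$ is any number in $[\mu,L]$, and $\delta_k^{BB}=\delta_{k-1}^{BB}$ if $u^k=u^{k-1}$. Thus $\mu\le\delta_k^{BB}\le L$.

Three alternative conditions on the stepsizes will be used, where $\sigma\in(0,2)$:

$$\delta_k\ge\delta_k^{BB}\quad\text{for all }k, \tag{2.2}$$

$$\|A\Delta u^k\|^2\le\sigma\delta_k\|\Delta u^k\|^2\quad\text{for all }k, \tag{2.3}$$

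$$\sup_K\sum_{k=1}^K\Big(\|A\Delta u^k\|^2-\sigma\big(\delta_k\|\Delta u^k\|^2+\rho\|p^k\|^2\big)\Big)<\infty. \tag{2.4}$$

Condition (2.2) involves only past iterates, so it requires no line search. None of the three conditions limits the variation of $\delta_k$.

When $\mu$ and $L$ are unknown, the following rule can be added.

**Penalty rule.** Divide the iterations into cycles. At the start of a cycle, set $R=1+\|u^k\|^2+\|w^k\|^2+\|b^k\|^2$. As soon as the sum of $\|\Delta u^k\|^2$ over the cycle exceeds $R/\rho$, halve $\rho$ and start a new cycle from the current iterate.

Unlike the monotonicity safeguard, this rule never overrides the BB value.

## 3 Convergence analysis

The optimality conditions for the subproblems and the multiplier update give

$$\begin{cases}
0=\nabla H(u^k)+\delta_k\Delta u^k+B^*c^k+\nu(u^{k+1}-z^k),\\
s^{k+1}:=b^{k+1}-\beta\Delta w^k\in\partial\phi(w^{k+1}),\\
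\Delta b^k=\rho(p^k-\Delta w^k),\qquad c^k=b^{k+1}+\rho\Delta w^k.
\end{cases}\tag{3.1}$$

Given a KKT point, a subscript $e$ denotes the error: we subtract $\bar u$ from $u^k$ and $z^k$, $\bar w$ from $w^k$, and $\bar b$ from $b^k$, $c^k$ and $s^k$. Define

$$D_k=(\rho+\beta)\|w_e^k\|^2+\rho^{-1}\|b_e^k\|^2,\qquad S_k=2\langle s_e^{k+1},w_e^{k+1}\rangle .$$

Monotonicity of $\partial\phi$ gives $S_k\ge0$. The first identity below is a rearrangement of the one used in [3].

**Lemma 3.1** *For every KKT point and every $k\ge1$,*

$$D_{k+1}+\rho\|p^k\|^2+\beta\|\Delta w^k\|^2+S_k+2\|Au_e^{k+1}\|^2=D_k+2\langle d^k,u_e^{k+1}\rangle. \tag{3.2}$$

*Moreover, with $W=\sqrt{\rho(\rho+\beta)}\,\|\Delta w^1\|$,*

$$|\Delta w|_K\le|p|_K+W/\rho,\qquad |\Delta c|_{K-1}\le2\rho|p|_K+W. \tag{3.3}$$

*Proof* By (3.1), $c_e^k=b_e^{k+1}+\rho\Delta w^k$, $Bu_e^{k+1}=w_e^{k+1}+\Delta b^k/\rho$, and $b_e^{k+1}=s_e^{k+1}+\beta\Delta w^k$. Therefore

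$$\begin{aligned}
2\langle c_e^k,Bu_e^{k+1}\rangle&=S_k+2(\rho+\beta)\langle\Delta w^k,w_e^{k+1}\rangle+2\rho^{-1}\langle\Delta b^k,b_e^{k+1}\rangle+2\langle\Delta w^k,\Delta b^k\rangle\\
&=S_k+D_{k+1}-D_k+\beta\|\Delta w^k\|^2+\rho\|\Delta w^k+\Delta b^k/\rho\|^2 .
\end{aligned}$$

The last term is $\rho\|p^k\|^2$. Since $B^*c_e^k=d^k-A^*Au_e^{k+1}$, we obtain (3.2).

For $k\ge2$, the inequality $\langle s^{k+1}-s^k,\Delta w^k\rangle\ge0$ reads

$$\rho\langle p^k-\Delta w^k,\Delta w^k\rangle\ge\beta\langle\Delta w^k-\Delta w^{k-1},\Delta w^k\rangle .$$

Hence $\rho\|p^k\|^2\ge\rho\|\Delta w^k\|^2+\beta(\|\Delta w^k\|^2-\|\Delta w^{k-1}\|^2)$. Summing gives the first bound in (3.3). The second follows from $\Delta c^k=\rho(p^{k+1}-\Delta w^k)$. □

The next lemma is the key estimate.

**Lemma 3.2** *Let $G$ be Hermitian with spectrum in $[\mu,L]$, where $\mu>0$, and let $\kappa=L/\mu$. Suppose that, for all $k\ge1$,*

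$$h^k=(I-G/\delta_k)g^k,\qquad g^{k+1}=h^k+e^k,$$

$$\mu\le\delta_k\le\bar\delta,\qquad \langle Gg^k,g^k\rangle\le\delta_{k+1}\|g^k\|^2 .$$

*Set $q=1-\mu/(5\bar\delta)$ and*

$$E_1=\|g^1\|_\star,\qquad E_{k+1}=qE_k+\|e^k\|_\star. \tag{3.4}$$

*Then $\max\{\|g^k\|_\star,\|h^k\|_\star\}\le2\kappa^3E_k$ for all $k$.*

*Proof* After dividing $G$ and the $\delta_k$ by $\mu$, we may assume $\mu=1$. Then $q\ge4/5$. Put $a=q^{-2}\le25/16$.

Let $x_\lambda$ be the component of a vector $x$ in the eigenspace of $\lambda$. For $t>0$, define

$$X_t(x)=\Big(\sum_{3t/4<\lambda\le t}\lambda\|x_\lambda\|^2\Big)^{1/2},\qquad F_t(x)=\sum_{\lambda\le t}\lambda\|x_\lambda\|^2 .$$

Both vanish for $t<1$. We have $F_t=\sum_{j\ge0}X_{(3/4)^jt}^2$ and $(1-(3/4)^8)^{-1}<9/8$. Consequently,

$$X_t(x)\le at^4E\ \text{ for all }t\quad\Longrightarrow\quad F_t(x)\le\tfrac98a^2t^8E^2\ \text{ for all }t. \tag{3.5}$$

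For $t\ge1$, define the growth factor

$$M_k(t)=\max\{1,\ (t/\delta_k-1)/q\}\le t/q .$$

If $1\le\lambda\le t$, then $|1-\lambda/\delta_k|\le qM_k(t)$. Together with $X_t(x)\le t\|x\|_\star$, this gives

$$X_t(h^k)\le qM_k(t)X_t(g^k),\qquad M_k(t)^2X_t(x)\le at^4\|x\|_\star\ \text{ for all }x. \tag{3.6}$$

We prove by induction on $k$ that

$$M_k(t)^2X_t(g^k)\le at^4E_k\qquad\text{for all }t\ge1. \tag{3.7}$$

The case $k=1$ follows from (3.6). Assume (3.7) for some $k$. Fix $t$, and abbreviate $X=X_t(g^k)$, $M=M_k(t)$, $M_+=M_{k+1}(t)$, and $\delta=\delta_{k+1}$. We claim that

$$M_+^2MX\le at^4E_k. \tag{3.8}$$

If $M_+=1$, this follows from (3.7) because $M\ge1$.

Suppose $M_+>1$. Then $\tau:=\delta/t<1/(1+q)<2/3$ and $M_+=(1-\tau)/(q\tau)$. The hypothesis on $\delta_{k+1}$ says that $\sum_\lambda(\lambda-\delta)\|g^k_\lambda\|^2\le0$. Every $\lambda>3t/4$ satisfies

$$1-\delta/\lambda\ge1-4\tau/3\ge(1-\tau)^2 .$$

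Using (3.7) and (3.5) in the last step, we find

$$(1-\tau)^2X^2\le\sum_{\lambda<\delta}\Big(\frac\delta\lambda-1\Big)\lambda\|g^k_\lambda\|^2=\int_0^\delta\frac{\delta}{r^2}F_r(g^k)\,dr\le\frac9{56}a^2\delta^8E_k^2 .$$

Since $9/56<(4/5)^8\le q^8$, it follows that $M_+^4X\le at^4E_k$. The geometric mean of this inequality and (3.7) is (3.8).

By (3.6) and (3.8),

$$M_+^2X_t(g^{k+1})\le qM_+^2MX+at^4\|e^k\|_\star\le at^4E_{k+1}.$$

This completes the induction.

By (3.6) and (3.7), both $x=g^k$ and $x=h^k$ satisfy the premise of (3.5) with $E=E_k$. For these vectors,

$$\|x\|_\star^2=\kappa^{-2}F_\kappa(x)+\int_1^\kappa2t^{-3}F_t(x)\,dt\le\tfrac32a^2\kappa^6E_k^2\le4\kappa^6E_k^2 .$$

□

In particular, taking $e^k=0$ shows that the BB method on a strictly convex quadratic satisfies $\|g^k\|_\star\le2\kappa^3(1-1/(5\kappa))^{k-1}\|g^1\|_\star$ in every dimension.

**Lemma 3.3** *Suppose that $\sum\|p^k\|^2<\infty$ and $d^k\to0$. Suppose also that there is $\alpha>0$ such that $\alpha\|u_e^k\|^2+D_k$ has a finite limit for every KKT point. Then $(u^k,w^k,b^k)$ converges to a KKT point.*

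*If, in addition, $\phi$ is finite and $\sum(S_k+\|Au_e^k\|^2)<\infty$ at that point, then*

$$\Psi(\hat u^K)-\min\Psi=o(1/K),\qquad\text{where }\ \hat u^K=\frac1K\sum_{k=K+1}^{2K}u^k. \tag{3.9}$$

*Proof* The iterates are bounded. By (3.3), $\Delta w^k\to0$. By (3.1), the differences $Bu^k-w^k$, $s^k-b^k$ and $c^k-b^{k+1}$ then tend to zero. Since $d^k\to0$ and the graph of $\partial\phi$ is closed, every cluster point is a KKT point. For such a point the limit of $\alpha\|u_e^k\|^2+D_k$ is zero, so the whole sequence converges.

Let $r(w)=\phi(w)-\phi(\bar w)-\langle\bar b,w-\bar w\rangle$. Then $0\le r(w^{k+1})\le S_k/2$ and

$$\Psi(u)-\Psi(\bar u)=r(Bu)+\tfrac12\|A(u-\bar u)\|^2 .$$

Define $\hat w^K$ in the same way as $\hat u^K$. By Jensen's inequality, $r(\hat w^K)$ and $\|A(\hat u^K-\bar u)\|^2$ are $o(1/K)$. Also,

$$B\hat u^K-\hat w^K=(b^{2K}-b^K)/(\rho K)=o(1/K).$$

The finite convex function $r$ is locally Lipschitz, so (3.9) follows. □

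**Theorem 3.4** *Let $\delta_k\le\bar\delta$ for all $k$, where $\bar\delta\ge L$. Suppose that one of the following holds.*

*(a) $\nu=0$, $\mu>0$, condition (2.2) is satisfied, and*

$$400\,\kappa^6(\bar\delta/\mu)^2\rho\chi<1 .$$

*(b) $\nu=0$, $\mu>0$, condition (2.3) is satisfied, and*

$$16\,(\bar\delta/\mu)^2\rho\chi<(2-\sigma)^2 .$$

*(c) $\nu=0$, the sequence $\delta_k$ is eventually nonincreasing with a positive limit, and either (2.2) or (2.4) is satisfied.*

*(d) $\nu>0$, condition (2.2) is satisfied, and*

$$100\Big(1+\frac L\nu\Big)^7\Big(1+\frac{\bar\delta}\nu\Big)^2\Big(\frac{4\rho\|B\|^2}{\nu}+\frac{\theta^2}{1-\theta}\Big)<1 .$$

*Then, from any starting guess, $(u^k,w^k,b^k)$ converges to a KKT point. If $\phi$ is finite, then (3.9) also holds.*

SBB is case (a) with $\bar\delta=L$. Cases (c) and (d) place no restriction on $A$. The inequality in (d) can be met for any $\rho$ by taking $\nu$ large and $\theta$ small. It can also be met for any $\nu>0$ by taking $\rho$ and $\theta$ small.

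*Proof* In each case we verify the hypotheses of Lemma 3.3. We use the fact that a nonnegative sequence with $V_{k+1}\le V_k+\varepsilon_k$ converges if $\varepsilon_k\ge0$ is summable.

Let $G=A^*A+\nu I$, and define

$$g^k=\nabla H(u^k)+\nu(u^k-z^k)+B^*c^k,\qquad h^k=d^k+\nu(u^{k+1}-z^k).$$

By (3.1),

$$g^k=-(\delta_k+\nu)\Delta u^k,\qquad h^k=\Big(I-\frac G{\delta_k+\nu}\Big)g^k,\qquad g^{k+1}=h^k+e^k. \tag{3.10}$$

Here $e^k=B^*\Delta c^k$ if $\nu=0$, and $e^k=B^*\Delta c^k+\theta d^k$ if $\nu>0$. Since $g^k$ is parallel to $\Delta u^k$, condition (2.2) implies

$$\langle Gg^k,g^k\rangle\le(\delta_{k+1}+\nu)\|g^k\|^2 .$$

For any $q\in[0,1)$, the triangle inequality applied to the recursion (3.4) gives

$$(1-q)|E|_K\le\|g^1\|_\star+|e|_{\star,K-1}. \tag{3.11}$$

*Cases (a) and (b).* Here $h^k=d^k$. Inserting $2\langle h^k,u_e^{k+1}\rangle\le\|h^k\|_\star^2+\|Au_e^{k+1}\|^2$ in (3.2) gives

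$$D_{k+1}+\rho\|p^k\|^2+S_k+\|Au_e^{k+1}\|^2\le D_k+\|h^k\|_\star^2. \tag{3.12}$$

Let $Y_K=\max\{|g|_{\star,K},|h|_{\star,K}\}$. We claim that

$$Y_K\le\Gamma\big(\|g^1\|_\star+|e|_{\star,K-1}\big), \tag{3.13}$$

with $\Gamma=10\kappa^3\bar\delta/\mu$ in case (a) and $\Gamma=2\bar\delta/((2-\sigma)\mu)$ in case (b).

In case (a), this follows from Lemma 3.2 and (3.11). In case (b), condition (2.3) yields

$$\|h^k\|_\star^2=\|g^k\|_\star^2-\frac2{\delta_k}\|g^k\|^2+\frac{\langle Gg^k,g^k\rangle}{\delta_k^2}\le\Big(1-\frac{(2-\sigma)\mu}{\bar\delta}\Big)\|g^k\|_\star^2 .$$

Thus $\|h^k\|_\star\le q\|g^k\|_\star$ with $q=1-1/\Gamma$. Hence $\|g^k\|_\star\le E_k$ for this $q$, and (3.11) gives (3.13).

In both cases the hypothesis on $\rho$ says exactly that

$$\gamma:=2\Gamma\sqrt{\rho\chi}<1 .$$

Since $\|G^{-1/2}B^*\|=\sqrt\chi$, (3.3) gives $|e|_{\star,K-1}\le\sqrt\chi\,(2\rho|p|_K+W)$. Summing (3.12) gives $\sqrt\rho\,|p|_K\le\sqrt{D_1}+Y_K$. Substituting both in (3.13), we obtain

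$$(1-\gamma)Y_K\le\Gamma\big(\|g^1\|_\star+\sqrt\chi\,W+2\sqrt{\chi\rho D_1}\big). \tag{3.14}$$

Therefore $\sum\|h^k\|^2<\infty$. By (3.12), $D_k$ converges for every KKT point, and

$$\sum\big(\|p^k\|^2+S_k+\|Au_e^k\|^2\big)<\infty .$$

As $\mu>0$, we also have $u_e^k\to0$. Lemma 3.3 applies with $\alpha=1$.

*Case (c).* If (2.2) holds, then for large $k$,

$$\|A\Delta u^k\|^2\le\delta_{k+1}\|\Delta u^k\|^2\le\delta_k\|\Delta u^k\|^2 ,$$

so (2.4) holds with $\sigma=1$. We may therefore assume (2.4).

Set $V_k=D_k+\delta_k\|u_e^k\|^2$ and $J_k=\delta_k\|\Delta u^k\|^2+\rho\|p^k\|^2$. In (3.2), substitute $d^k=(A^*A-\delta_kI)\Delta u^k$ and use

$$2\langle Au_e^k,Au_e^{k+1}\rangle=\tfrac12\|A(u_e^k+u_e^{k+1})\|^2-\tfrac12\|A\Delta u^k\|^2 .$$

For large $k$, this gives

$$V_{k+1}+J_k+S_k+\tfrac12\|A(u_e^k+u_e^{k+1})\|^2\le V_k+\tfrac12\|A\Delta u^k\|^2 .$$

Sum this inequality and use (2.4). Since $\sigma<2$, the sequences $J_k$, $S_k$, $\|A\Delta u^k\|^2$ and $\|Au_e^k\|^2$ are summable. Hence $V_k$ converges and $d^k\to0$. Lemma 3.3 applies with $\alpha=\lim\delta_k$.

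*Case (d).* Step 4 and the definition of $h^k$ give

$$2\langle d^k,z_e^k\rangle=\frac\nu\theta\big(\|z_e^k\|^2-\|z_e^{k+1}\|^2\big)+\frac\theta\nu\|d^k\|^2,$$

$$2\langle d^k,u^{k+1}-z^k\rangle=\frac2\nu\langle d^k,h^k-d^k\rangle\le\frac1\nu\big(\|h^k\|^2-\|d^k\|^2\big).$$

With $V_k=D_k+(\nu/\theta)\|z_e^k\|^2$, identity (3.2) therefore implies

$$V_{k+1}+\rho\|p^k\|^2+\frac{1-\theta}\nu\|d^k\|^2+S_k+2\|Au_e^{k+1}\|^2\le V_k+\frac1\nu\|h^k\|^2. \tag{3.15}$$

Hence $Z_K:=(\rho\nu|p|_K^2+(1-\theta)|d|_K^2)^{1/2}$ satisfies $Z_K\le\sqrt{\nu V_1}+|h|_K$.

Apply Lemma 3.2 to (3.10), with spectral interval $[\nu,L+\nu]$ and stepsize parameters $\delta_k+\nu$. Note that $\nu\|x\|_\star^2\le\|x\|^2\le(L+\nu)\|x\|_\star^2$. Together with (3.11) and (3.3), this gives

$$|h|_K\le C+10\Big(1+\frac L\nu\Big)^{7/2}\Big(1+\frac{\bar\delta}\nu\Big)\big(2\rho\|B\|\,|p|_K+\theta|d|_K\big),$$

where $C$ is independent of $K$. By the Cauchy-Schwarz inequality,

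$$2\rho\|B\|\,|p|_K+\theta|d|_K\le\Big(\frac{4\rho\|B\|^2}\nu+\frac{\theta^2}{1-\theta}\Big)^{1/2}Z_K .$$

The hypothesis in (d) now gives $|h|_K\le C+\gamma Z_K$ for some $\gamma<1$. Thus $Z_K$ and $|h|_K$ are bounded.

By (3.15), $V_k$ converges and $\sum(S_k+\|Au_e^k\|^2)<\infty$. Finally,

$$u^{k+1}-z^{k+1}=\big(h^k-(1-\theta)d^k\big)/\nu\to0 .$$

Lemma 3.3 applies with $\alpha=\nu/\theta$. □

**Corollary 3.5** *Let $\mu>0$ and $\nu=0$, and let $\delta_k$ be a bounded sequence satisfying (2.2), for example $\delta_k=\delta_k^{BB}$. If the penalty rule is used with any initial $\rho>0$, then $\rho$ is halved only finitely many times and the conclusions of Theorem 3.4 hold.*

*Proof* Fix a KKT point and an upper bound $\bar\delta\ge L$ for the $\delta_k$. Consider a cycle whose penalty is so small that $\gamma\le1/2$ in case (a), and number its iterations from $1$. Let $C$ denote constants independent of the cycle.

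Since $\rho$ never exceeds its initial value, $\rho D_1\le CR$. By (3.1),

$$g^1=\delta_1(\delta_1I+\rho B^*B)^{-1}\big[\nabla H(u^1)+B^*(b^1+\rho(Bu^1-w^1))\big],$$

so $\|g^1\|_\star^2+\|h^1\|_\star^2\le CR$. By (3.12),

$$W^2\le2\rho(D_1+D_2)\le2\rho(2D_1+\|h^1\|_\star^2)\le CR .$$

Now (3.14) and $\|\Delta u^k\|\le\|g^k\|/\mu$ show that the sum of $\|\Delta u^k\|^2$ over the cycle is at most $CR$. Once $\rho\le1/C$, the cycle cannot end.

There is therefore a last cycle. Whatever its penalty, the rule guarantees that $\sum\|\Delta u^k\|^2<\infty$ in this cycle. Hence $h^k=(A^*A-\delta_kI)\Delta u^k$ is square summable. Inequality (3.12) holds for every $\rho$, so the proof ends as in case (a). □

## 4 Connection with BOSVS and SpaRSA

The line search of BOSVS uses $\sigma\in(0,1)$, weights $\bar\eta_k\in[0,1]$, and the recursion

$$Q_1=0,\qquad Q_{k+1}=\bar\eta_kQ_k+\sigma J_k-\|A\Delta u^k\|^2,$$

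where $J_k=\delta_k\|\Delta u^k\|^2+\rho\|p^k\|^2$. It multiplies the trial value of $\delta_k$ by $\eta>1$ until $Q_{k+1}\ge-C/k^2$. Consequently,

$$\sum_{k=1}^K\big(\sigma J_k-\|A\Delta u^k\|^2\big)=Q_{K+1}+\sum_{k=2}^K(1-\bar\eta_k)Q_k\ge-C\sum_{k\ge1}k^{-2},$$

so (2.4) holds. The proof of [3, Theorem 3.4] also uses that $\delta_k$ is bounded away from zero and eventually nonincreasing. That theorem is thus the part of case (c) in which $\sigma<1$, $\beta>0$ and $\phi$ is finite.

The range $\sigma<2$ is familiar from ADMM with indefinite proximal terms [15]. It cannot be enlarged, since for $A=1$, $B=0$, $f=0$ and $\delta_k=1/2$ the iterates alternate in sign.

Now take the trial value $\max\{\delta_{\min},\delta_k^{BB}\}$ used in the experiments of [3]. Then (2.2) holds with or without the line search, and each safeguard can be examined separately.

*Deleting the line search.* We use the monotonicity safeguard in the form given in [10], where $\delta_{\min}$ is multiplied by a fixed factor larger than one if $\delta_k>\max\{\delta_{k-1},\delta_{\min}\}$. This requires $\delta_{\min}<\delta_k^{BB}\le L$, so it happens finitely often. Afterwards $\delta_k$ is nonincreasing. Case (c) gives convergence for every $A$ and $\rho$.

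*Deleting the monotonicity safeguard.* The line search accepts every $\delta_k\ge L/\sigma$, as shown in [3, Sect. 2]. Case (a) therefore applies with $\bar\delta=\max\{\delta_{\min},\eta L/\sigma\}$, provided that $\mu>0$ and $\rho$ is below the threshold.

Finally, [3, Sect. 4] shows that the monotone SpaRSA criterion [21], with parameter $\sigma'\in(0,1)$, takes the form

$$\|A\Delta u^k\|^2\le(2-\sigma')\delta_k\|\Delta u^k\|^2+\rho\|B\Delta u^k\|^2 .$$

If $\mu>0$ and $2\rho\chi<\sigma'$, this implies (2.3) with $\sigma=(2-\sigma')/(1-\rho\chi)<2$. By case (b), the SpaRSA line search with arbitrary bounded trial values gives convergence for small $\rho$, without the monotonicity safeguard.

## 5 Examples of divergence

Both examples have real data, a finite $\phi$, and $\nu=0$. The first shows that the factor $(\bar\delta/\mu)^2$ in cases (a) and (b) cannot be replaced by a smaller power.

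**Proposition 5.1** *Let $A=B=1$, $f=0$, $\phi=0$, $\beta=3$, and $\rho=3\tan^2(\pi/(n+3))$. Let $\delta_k$ have period $n$, with the value $1$ at the first step of each period and $\bar\delta=20n$ at the other steps. Then (2.2) holds, (2.3) holds with $\sigma=1$, and*

$$(\bar\delta/\mu)^2\rho\chi\to1200\pi^2\qquad\text{as }n\to\infty .$$

*For all large $n$, some starting guess produces unbounded iterates.*

*Proof* Since $\mu=L=\chi=1$, only the last assertion needs proof. Put $\omega=\tan(\pi/(n+3))$ and $\zeta^k=b^k+3i\omega w^k$. Since $s^{k+1}=0$, the relations (3.1) become

$$\zeta^{k+1}=\frac{\zeta^k+3\omega^2u^{k+1}}{1-i\omega},\qquad u^{k+1}=\Big(1-\frac1{\delta_k}\Big)u^k-\frac{c^k}{\delta_k},\qquad c^k=(1+\omega^2)b^{k+1}.$$

Number the steps of one period from $0$ to $n-1$. As $\delta_0=1$, the value $u^0$ is irrelevant, and $\zeta^0\mapsto\zeta^n$ is real linear. Take $|\zeta^0|=1$. All error terms below are uniform in $\zeta^0$ as $n\to\infty$.

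Let $Z=\max_{k\le n}|\zeta^k|$. Each $u^{k+1}$ is a convex combination of the numbers $-c^j$, so $|u^{k+1}|\le(1+\omega^2)Z$. Hence

$$Z\le1+3n\omega^2(1+\omega^2)Z,$$

which gives $Z\le1+o(1)$. It follows that $u^1=-b^0+o(1)$, and that each later step changes $u$ by at most $(2+o(1))/(20n)$. Thus

$$|u^{k+1}+b^0|\le\tfrac1{10}+o(1)\qquad\text{throughout the period.}$$

Solving the recursion gives

$$\zeta^n=(1-i\omega)^{-n}\Big[\zeta^0+3\omega^2\sum_{k=0}^{n-1}(1-i\omega)^ku^{k+1}\Big].$$

By the choice of $\omega$,

$$(1-i\omega)^{-n}=-\big(1-\tfrac\pi2\omega-3i\omega+o(\omega)\big),\qquad \omega\sum_{k=0}^{n-1}(1-i\omega)^k=-2i+o(1).$$

Therefore $-\zeta^n=\zeta^0+\omega(T+P)\zeta^0$, where

$$T\zeta=-\tfrac\pi2\zeta+3i\bar\zeta$$

and $P$ is real linear with $\|P\|\le3\pi/10+o(1)$. For large $n$, we have $\|P\|<1$.

As a map of $\mathbb R^2$, $T$ is symmetric with eigenvalues $-\pi/2\pm3$, both of modulus greater than one. Hence $T+tP$ is nonsingular for $0\le t\le1$, and $\det(T+P)<0$. So $T+P$ has a positive eigenvalue, and the map over one period has an eigenvalue less than $-1$. □

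The second example shows that SBB itself needs a restriction on $\rho$. A related failure of the projected BB method is described in [5]. We use the Poincaré-Miranda theorem [12]: a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $j$, its $j$-th component has opposite signs on the two faces normal to the $j$-th axis.

**Proposition 5.2** *Fix $\beta\ge0$. Let $u=(x,y)$, $Bu=y$, $f=0$, $\phi(w)=|w|^2/(2\varepsilon)$, and*

$$A^*A=\begin{pmatrix}1+\varepsilon&1\\1&1+\varepsilon\end{pmatrix}.$$

*For every sufficiently small $\varepsilon>0$, there are $\rho\in(0,4)$, a starting guess, and $\delta_1\in[\mu,L]$ for which the SBB iterates are unbounded.*

*Proof* One SBB step is

$$\Delta x=-\frac{x+y+\varepsilon x}{\delta},\qquad \Delta y=-\frac{x+y+\varepsilon y+b+\rho(y-w)}{\delta+\rho},$$

$$w^+=\frac{\varepsilon(b+\rho y^++\beta w)}{1+\varepsilon(\rho+\beta)},\qquad b^+=b+\rho(y^+-w^+),\qquad \delta^+=\varepsilon+\frac{(\Delta x+\Delta y)^2}{(\Delta x)^2+(\Delta y)^2}.$$

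These formulas also make sense for $\varepsilon=0$. We first take $\varepsilon=0$ and start from $(x,y,w,b,\delta)=(1,0,0,0,1)$. Put $\tau=1/(1+\rho)$.

The first step gives $x=0$, $y=-\tau$, $b=-\rho\tau$, and the BB value

$$\delta'=(1+\tau)^2/(1+\tau^2)\in[1,2].$$

The second step has $\Delta x=\tau/\delta'$ and $\Delta y=\tau(1+2\rho)/(\delta'+\rho)$. Both are positive, so the next BB value $\delta''$ lies in $[1,2]$. After this step,

$$x+y=\frac{\tau(2-\delta'+\rho+\rho/\delta')}{\delta'+\rho}>0,\qquad b+\rho y=\frac{\rho\tau(2+\rho-3\delta')}{\delta'+\rho}.$$

In the third step, $\Delta x\ne0$, and $\Phi:=\Delta x+\Delta y$ is a negative multiple of

$$F(\rho)=(2-\delta'+\rho+\rho/\delta')(2+\rho/\delta'')+\rho(2+\rho-3\delta').$$

As $\rho\to0$, we have $\delta'=2+O(\rho^2)$ and $F(\rho)=-\rho+O(\rho^2)$. On the other hand, $F(4)>0$. The rational function $F$ therefore changes sign at some point of $(0,4)$. At that point, the third step leaves $x+y$ unchanged and hence positive. Choose a compact interval $I\subset(0,4)$ such that $\Phi$ has opposite signs at its endpoints and $x+y>0$ after three steps for all $\rho\in I$.

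Now start from $x=1$ and $\xi=(y,w,b,\delta-1)\in[-r,r]^4$. By continuity, there are $r,c>0$ such that the following hold for all such $\xi$, all $\rho\in I$ and all small $\varepsilon$:

- $\Phi$ keeps its signs at the endpoints of $I$;
- $\Delta x\ne0$ in the first three steps;
- $x+y\ge c$ after the third step.

Perform a fourth step with $\delta=\varepsilon$. It produces $x^+=-(x+y)/\varepsilon$, while $y^+,w^+,b^+$ remain uniformly bounded and $\delta^+=1+O(\varepsilon)$. Dividing $(x^+,y^+,w^+,b^+)$ by $x^+$ gives a new state with $x=1$ and $\xi'=O(\varepsilon)$.

For small $\varepsilon$, the Poincaré-Miranda theorem applies to $(\xi-\xi',\Phi)$ on $[-r,r]^4\times I$. It yields a point with $\xi'=\xi$ and $\Phi=0$. Since $\Phi=0$, the BB value in the fourth step is exactly $\varepsilon$, so all four steps are SBB steps. Scaling $(x,y,w,b)$ does not change the BB values. Hence every four iterations multiply the iterate by a fixed factor of modulus at least $c/\varepsilon>1$. □

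## 6 Conclusion

When $A$ has full column rank, both safeguards of BOSVS can be deleted provided that $\rho$ is small enough, and a simple rule finds a suitable $\rho$ without altering the BB stepsizes. For general $A$ and $\rho$, the line search alone can be deleted. To delete both safeguards in that setting, we added a proximal term to the iteration.

The explicit threshold for SBB is very small when $A$ is ill-conditioned, and we do not claim that it covers the parameter values used in the experiments of [3]. Proposition 5.1 shows that the dependence on $\bar\delta/\mu$ is optimal for a threshold that is uniform in $\beta$, and Proposition 5.2 shows that SBB needs some restriction on $\rho$. Whether the exponent $8$ in the condition $400\kappa^8\rho\chi<1$ can be lowered remains open.
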